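# On the Reasoning Patterns That Survive in Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

When does the graph of a game allow an agent to care about its decision in equilibrium? Pfeffer and Gal showed that, in a Multi-Agent Influence Diagram (MAID), an agent facing well-distinguishing (WD) strategies can care only if one of four reasoning patterns holds. They also stated a converse, for strategies that need not be best replies. We show that this converse fails as stated, and give exact polynomial-time criteria for WD strategies, WD equilibria and perfect WD equilibria. We assume one decision per agent, finite domains and strictly positive chance probabilities. The criterion for WD strategies is exact for all domains and almost all parameter values. The two equilibrium criteria determine whether the agent cares for some choice of domains and parameter values. If one asks instead for a set of parameter values of positive measure, the question is NP-hard, both for equilibria and for rationalizable strategies.

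## Introduction

When does the graph of a game allow an agent to care about its decision in equilibrium? If the decision affects the agent's utility directly, there is no difficulty. Otherwise the agent needs somebody to react to what it does, and perhaps somebody else to react to that reaction. In equilibrium each of these reactions must be optimal. This paper determines which graphs can support such a chain.

The closest earlier work is that of Pfeffer and Gal (2007), set in Multi-Agent Influence Diagrams (Koller & Milch 2003). They call a decision *motivated* if the choice of action can change the agent's expected utility. They call it *effective* if it takes part in one of four patterns of paths: direct effect, manipulation, signaling, or revealing/denying. Their Theorem 6 says that a decision motivated with respect to well-distinguishing (WD) strategies, and in particular WD equilibria, is effective. Their Theorem 7 asserts that every effective decision is motivated with respect to WD strategies for some parameter values.

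There are three reasons to return to this characterization. The first is that its converse half does not address equilibria, since a WD strategy may choose the worst action available. The second is that the converse is false as stated, as we show with a three-agent example. The third is that Pfeffer and Gal leave open what happens under standard solution concepts such as rationalizability.

Later work has concentrated on simplifying games and on the value of observations. Milch and Koller (2008) delete informational edges in such a way that equilibria of the smaller game remain equilibria of the original. Antos and Pfeffer (2008) combine this with the four patterns to delete decisions. These reductions can lose equilibria, so they do not determine which decisions can be motivated. Complete criteria for the value of information are known for one decision (Everitt et al. 2021) and for soluble single-agent diagrams (van Merwijk, Carey, & Everitt 2022). The latter proof uses backward induction, which is unavailable when the agents' reasons for reacting depend on one another in a cycle.

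We give exact criteria for arbitrary graphs with one decision per agent, finite domains and strictly positive chance probabilities. Each criterion asks for a directed path from the agent's decision to its utility in a subgraph that we call the core.

For WD strategies any such path will do. It motivates the decision for all domains and almost all parameter values (Theorem 8). For perfect WD equilibria, every edge of the path must pass a further test, which we call credibility. For WD equilibria in general, the path may also begin with a run of directly observed decisions, which carry a threat. In each of the two equilibrium cases we construct one game, with large domains, and one equilibrium that motivates all the qualifying decisions together (Theorems 11 and 12).

The equilibria we construct rely on exact indifferences, so one may ask for a criterion that disregards coincidences among the parameters. We show that this problem is NP-hard for every solution concept between perfect WD equilibrium and rationalizability (Theorem 14).

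## Preliminaries

We take Bayesian networks and d-separation (Pearl 1988) as known. A *MAID graph* $G$ is a directed acyclic graph of chance, decision and utility nodes, in which utility nodes have no children. Each agent $A$ has one decision $D_A$ and its own set $\mathbf U_A$ of utility nodes, whose sum it maximizes. Edges into decisions are *informational*. We write $\mathrm{Pa}(A)$ for the parents of $D_A$ in $G$, even when working in a subgraph, and put $\mathbf O_A=\mathrm{Pa}(A)\cup\{D_A\}$.

A *parameterization* gives each chance and decision node a finite domain with at least two values. It gives each chance node a conditional probability distribution (CPD), and each utility node a real function of its parents. Throughout, CPDs are strictly positive. Under a completely mixed strategy profile, every observation therefore has positive probability.

A strategy $\sigma_A$ assigns a distribution over actions to each value $\mathbf q$ of $\mathrm{Pa}(A)$. For a profile $\sigma$, we write $\mathrm{EU}^\sigma[A\mid \mathrm{Do}(d),\mathbf q]$ for the expected utility of taking action $d$ on observing $\mathbf q$. It is defined, and continuous in $\sigma$, wherever $P^\sigma(\mathbf q)>0$. An inequality between such quantities is understood to require that both are defined. The next two definitions are due to Pfeffer and Gal.

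**Definition 1:** $D_A$ is *motivated* with respect to a set of profiles if $\mathrm{EU}^\sigma[A\mid \mathrm{Do}(d),\mathbf q]$ is non-constant in $d$, for some $\mathbf q$ and some $\sigma$ in the set. ∎

**Definition 2:** A strategy $\sigma_A$ is *well-distinguishing with respect to* a set $\Sigma$ of profiles if both of the following hold.

1. If $\sigma_A(\mathbf q)\ne\sigma_A(\mathbf q')$, then $\mathrm{EU}^\tau[A\mid \mathrm{Do}(d),\mathbf q]\ne \mathrm{EU}^\tau[A\mid \mathrm{Do}(d),\mathbf q']$ for some $d$ and some $\tau\in\Sigma$.
2. If $\sigma_A(\mathbf q)(d)\ne\sigma_A(\mathbf q)(d')$, then $\mathrm{EU}^\tau[A\mid \mathrm{Do}(d),\mathbf q]\ne \mathrm{EU}^\tau[A\mid \mathrm{Do}(d'),\mathbf q]$ for some $\tau\in\Sigma$.

Let $\mathrm{WD}_0$ contain all profiles, and let $\mathrm{WD}_{k+1}$ contain those whose strategies are well-distinguishing with respect to $\mathrm{WD}_k$. Then $\mathrm{WD}=\bigcap_k\mathrm{WD}_k$. ∎

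These sets decrease with $k$. Each is cut out by linear equations and contains the uniform profile. Each is therefore compact and convex, and its completely mixed members are dense in it.

A *WD equilibrium* is a Nash equilibrium in WD. Adapting Selten (1975), we call it *perfect* if it is the limit of a sequence of completely mixed WD profiles and is a best reply to each of them.

Perfect WD equilibria always exist. Against a completely mixed WD profile, randomizing uniformly over the best actions is a WD strategy. Kakutani's theorem thus gives a $\tau\in\mathrm{WD}$ that is a best reply to $(1-\varepsilon)\tau+\varepsilon\cdot\text{uniform}$, and we let $\varepsilon\to0$ along a convergent subsequence.

## Reasoning Patterns

One reasoning pattern can cover quite different strategic situations. We illustrate this with manipulation. For Pfeffer and Gal, a decision with a directed decision-free path to its own utility is effective by direct effect. Alice's decision $D_A$ is effective by manipulation if there are three directed paths, on which all other decisions are effective: a decision-free path from $D_A$ to Bob's decision $D_B$, a path from $D_B$ to $\mathbf U_A$, and a path from $D_A$ to $\mathbf U_B$ that avoids $D_B$. Alice is effective in this way in all four games of Table 1.

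| | Edges among chance and decision nodes | Utility nodes and their parents |
|---|---|---|
| (a) | $D_A\to D_B\to D_C$ | $U_A(D_C),\ U_B(D_A,D_B),\ U_C(D_C)$ |
| (b) | $D_A\to X\to D_B$ | $U_A(D_B),\ U_B(D_B),\ U'_B(X)$ |
| (c) | $D_A\to D_B$ | $U_A(D_B),\ U_B(D_B),\ U'_B(D_A)$ |
| (d) | $D_A\to D_B,\ D_A\to D_C$ | $U_A(D_B),\ U_B(D_B,D_C),\ U_C(D_B,D_C)$ |

Table 1: Four instances of manipulation. $X$ is a chance node.

In game (a), Bob has a reason to react to Alice, but Alice's utility is determined by Carol. Carol's expected utility from an action $d$ is $U_C(d)$, whatever she observes. By the first condition of Definition 2, every WD strategy of Carol ignores Bob. Hence Alice is not motivated with respect to WD for any parameter values. This contradicts Theorem 7 of Pfeffer and Gal. The pattern checks that Carol cares about her own action, but not that she has a reason to attend to Bob's.

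In game (b), $X$ can change Bob's expected utility, so a WD strategy may depend on it, and Alice can be motivated. However, $X$ never changes how Bob ranks his actions. Every value of $X$ occurs, so in a WD equilibrium he always randomizes uniformly over the same best actions. Alice is then indifferent.

Game (c) differs only in that Bob sees Alice's action itself. He can now threaten to hurt them both if she deviates. The threat is never carried out, so it can motivate Alice in a WD equilibrium, though not in a perfect one.

In game (d), Bob and Carol may wish to coordinate, and may do so by both copying Alice. This motivates Alice in a perfect WD equilibrium. The procedure of Antos and Pfeffer deletes both informational edges here, and then deletes Alice's decision, so it loses this equilibrium.

## Motivation with Respect to Well-Distinguishing Strategies

Game (a) suggests testing each informational edge separately. We use a variant of the iterated deletion of non-requisite observations (Lauritzen & Nilsson 2001; Milch & Koller 2008). To match Definition 2, the test involves all of an agent's utility nodes, including those it cannot affect.

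**Definition 3:** Let $K$ be obtained from $G$ by deleting informational edges, and let $K_A$ be $K$ without the edges into $D_A$. Agent $A$ is *live* in $K$ if $K$ has a directed path from $D_A$ to $\mathbf U_A$. A node $X\in\mathrm{Pa}(A)$ is *informative about* $\mathbf T\subseteq\mathbf U_A$ in $K$ if it is d-connected to $\mathbf T$ in $K_A$ given $\mathbf O_A\setminus\{X\}$.

Put $H_0=G$. Obtain $H_{k+1}$ from $H_k$ by keeping an informational edge $X\to D_A$ only if, in $H_k$, $A$ is live and $X$ is informative about $\mathbf U_A$. The *core* $H$ is the graph at which this sequence stops changing. ∎

The core is computable in polynomial time. Unless another graph is named, "live" will mean live in $H$, and we apply the word to decisions as well as agents. A decision with a parent in $H$ is live. Let $\Sigma_H$ be the set of profiles in which each strategy depends only on parents in $H$, and each agent that is not live randomizes uniformly.

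**Lemma 4:** *For every parameterization, $\mathrm{WD}_k\subseteq\Sigma_H$ for all large $k$.*

**Proof:** Suppose that strategies in $\mathrm{WD}_k$ depend only on parents in $H_k$, as they do for $k=0$. For completely mixed $\sigma\in\mathrm{WD}_k$, the quantity $\mathrm{EU}^\sigma[A\mid \mathrm{Do}(d),\mathbf q]$ is a conditional expectation given $\mathbf O_A$ in a positive Bayesian network on $(H_k)_A$. It is constant in $d$ if $A$ is not live in $H_k$. By d-separation, it is unchanged when we alter a parent that is not informative about $\mathbf U_A$, and hence when we alter several such parents in turn. These equalities extend by continuity to the rest of $\mathrm{WD}_k$.

Thus, in $\mathrm{WD}_{k+1}$, agents that are not live in $H_k$ play uniformly, and all strategies depend only on parents in $H_{k+1}$. The lemma follows by induction. ∎

For the converse we need models that exhibit one dependence at a time. We build them along active paths, in the manner of the parity constructions of Everitt et al. (2021) and the "systems" of van Merwijk, Carey, and Everitt (2022).

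**Notation and terminology:** A *dummy* is a new parentless node $\hat Z$ whose only child is the decision of a live agent $Z\neq A$. Let $\Gamma$ be a subgraph of $H_A$, possibly with one dummy added. Suppose that its underlying undirected graph is a tree, and that it has exactly one utility node $U$, which belongs to $A$. Its *terminals* are the dummy and its nodes in $\mathbf O_A$. Its other non-utility nodes are *inner*. A *source* is a node with no parent in $\Gamma$. We call $\Gamma$ a *tree for $A$ ending at $U$* if, within $\Gamma$,

- each terminal either has no child, or is a source with exactly one child;
- each inner node either is a source with exactly two children, or is a non-source with exactly one child.

The two branches below an inner source end at different childless nodes, at most one of which is $U$. An inner source is therefore an ancestor of $\mathrm{Pa}(A)$, and so is not a descendant of $D_A$.

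**Lemma 5:**

*(a) Let $X$ be a dummy or a member of $\mathrm{Pa}(A)$. Suppose $X$ has a path to $U\in\mathbf U_A$ that is active in $H_A$ given $\mathbf O_A\setminus\{X\}$, and let $m$ be the least number of colliders on such a path. Then some such path lies in a tree ending at $U$, in which $X$ has degree one and the other terminals are $Y_1,\dots,Y_m\in\mathrm{Pa}(A)$. For each $i$, there is also a tree ending at $U$ with terminals $Y_i,\dots,Y_m$, and $Y_i$ has a path to $U$ with $m-i$ colliders that is active given $\mathbf O_A\setminus\{Y_i\}$.*

*(b) A directed path in $H$ from $D_A$ to $U\in\mathbf U_A$ is a tree. If such a path exists, every tree ending at $U$ that omits $D_A$ extends to one with $D_A$ as its only additional terminal.*

**Proof:** (a) Take an active path $\pi$ with colliders $C_1,\dots,C_m$, listed from $X$. For each $i$, take a shortest directed path from $C_i$ to $\mathbf O_A\setminus\{X\}$, possibly of length zero. Call it the tail of $C_i$, and call its end $Y_i$. The node $D_A$ is conditioned on and has no parents in $H_A$, so it lies on none of these paths.

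Suppose the tail of $C_i$ returns to $\pi$, first at $W$. Replace the part of $\pi$ between $C_i$ and $W$ by this part of the tail. The new path is active, and $C_i$ is no longer a collider. The node $W$ can become a new collider only if the replaced part left $W$ by an outgoing edge. In that case, by acyclicity, the replaced part contained a further collider. So the number of colliders drops, which is impossible.

Similarly, if two tails met, rerouting through their first common node would replace at least two colliders by one. Hence $\pi$ and the tails form the required tree. Deleting everything on the $X$ side of $C_i$ gives the smaller tree, which contains the required path from $Y_i$.

(b) The first statement follows from acyclicity of $G$. For the second, follow the directed path until it first meets the tree, and add this segment. The meeting point is a descendant of $D_A$, so it is neither a terminal nor an inner source. It can therefore receive another parent. ∎

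A *feature* of a node $V$ is a function $f_V$ from its domain to $[-1,1]$ that sums to zero and is not identically zero. As an exception, a dummy has the constant feature 1. Given features for the non-utility nodes of a tree $\Gamma$, define

$$m_V=f_V\prod_{W\to V\text{ in }\Gamma}f_W\quad(V\ne U\text{ a non-source}),\qquad u=\prod_{W\to U\text{ in }\Gamma}f_W,\qquad F=\prod_{V\text{ terminal}}f_V .$$

We call $u$ and the $m_V$ the *products* of $\Gamma$. Each inner node occurs in exactly two products, and each terminal in exactly one. Since $\Gamma$ is connected, we have:

$(*)$ For every nonempty proper subfamily of the products, some inner node occurs in exactly one member of the subfamily.

In the *pure model* of $\Gamma$, each non-source $V\ne U$ has the CPD or strategy $(1+m_V/2)/|\mathrm{Dom}(V)|$. All other chance and decision nodes are uniform. The node $U$ equals $u$, and all other utilities are zero. The profile in this model is completely mixed and belongs to $\Sigma_H$.

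**Lemma 6:** *In the pure model, $\mathrm{EU}[A\mid \mathrm{Do}(d),\mathbf q]=\kappa F(d,\mathbf q)$ for a constant $\kappa>0$.*

**Proof:** The expectation is the ratio of the averages of $u\prod_V(1+m_V/2)$ and $\prod_V(1+m_V/2)$ over the values of the inner nodes. Expand both. A term in which an inner node occurs exactly once averages to zero. By $(*)$, the denominator retains only the term 1, and the numerator only the term containing all the products. That term is a positive multiple of $F\prod_{V\text{ inner}}f_V^2$. ∎

For each edge $X\to D_A$ of $H$, fix an *observation tree* by Lemma 5(a), choosing $U\in\mathbf U_A$ to minimize $m$. For each live $A$, fix an *action tree*, meaning any tree that has $D_A$ as a terminal. We combine these trees by the polynomial argument that Meek (1995) used for faithfulness.

**Lemma 7:** *Give the observation and action trees features that are injective and nowhere zero at all non-dummy terminals. Let the CPDs and utilities be affine functions of a real vector $x$. Suppose that for each of these trees, some $x$ gives the CPDs and utilities of its pure model. Then there is a nonzero polynomial $p$ such that, whenever $x$ gives a parameterization and $p(x)\ne0$, we have $\mathrm{WD}=\Sigma_H$ and every live decision is motivated with respect to WD.*

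**Proof:** Let $A$ be live. By Lemma 6, the pure model of its action tree gives different expected utilities to any two actions, at every $\mathbf q$.

Now let $\mathbf q$ and $\mathbf q'$ differ at some parent of $D_A$ in $H$. Among such parents, choose $X$ whose observation tree has the least $m$. By Lemma 5(a), the other terminals of this tree are parents of $D_A$ in $H$ with smaller $m$. So $\mathbf q$ and $\mathbf q'$ agree on them, and the pure model gives different expected utilities at $\mathbf q$ and $\mathbf q'$.

For each of these finitely many differences, hold the profile of the relevant pure model fixed and let $x$ vary. The difference is a rational function of $x$ whose numerator is not identically zero. Let $p$ be the product of the numerators.

If $p(x)\ne0$, every live decision is motivated with respect to $\Sigma_H$, and every strategy in $\Sigma_H$ is well-distinguishing with respect to $\Sigma_H$. Induction gives $\Sigma_H\subseteq\mathrm{WD}_k$ for all $k$, and Lemma 4 gives $\mathrm{WD}\subseteq\Sigma_H$. ∎

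**Theorem 8:** *If $A$ is not live in the core, then $D_A$ is not motivated with respect to WD under any parameterization. Conversely, for every choice of domains and almost all parameter values, $\mathrm{WD}=\Sigma_H$ and every live decision is motivated with respect to WD.*

**Proof:** The first statement follows from Lemma 4. For the second, apply Lemma 7 with $x$ listing all the free parameters. On a domain of size $r\geq 2$, a suitable feature is a multiple of $(1,2,\dots,r-1,-r(r-1)/2)$. ∎

By Theorem 6 of Pfeffer and Gal, it follows that every live decision is effective. Our test thus rules out every decision that theirs does, and game (a) shows that it rules out more.

## Motivation with Respect to Equilibria

Which edges of the core can be used by an agent who plays a best reply? This depends on whether the agent's ranking of its actions can vary with the strategies of others. We test for that with the s-reachability criterion of Koller and Milch (2003), restricted to live agents.

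**Definition 9:** Let $\mathbf U_A^+$ be the set of utility nodes of $A$ that descend from $D_A$ in $H$. A live agent $A$ is *dependent* if some dummy added to $H_A$ is d-connected to $\mathbf U_A^+$ given $\mathbf O_A$. Otherwise it is *autonomous*.

An edge of $H$ is *credible* unless it has the form $X\to D_A$, where $A$ is autonomous and $X$ is not informative about $\mathbf U_A^+$ in $H$. A directed path in $H$ is *credible* if all its edges are. It is *enforceable* if it begins with zero or more edges between decision nodes and is credible from then on. ∎

These properties can be checked in polynomial time. In Table 1, Alice has a credible path to her utility only in game (d), and an enforceable path only in games (c) and (d).

**Lemma 10:** *Let $B$ be autonomous.*

*(a) In a dummy-free tree for $B$ ending in $\mathbf U_B^+$, every live decision is a terminal source. In particular, no decision has a parent in the tree.*

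*(b) The conditional expectation $v_B(d,\mathbf q)$ of the sum of $\mathbf U_B^+$ is the same for all $\sigma\in\Sigma_H$ at which it is defined. It depends on $\mathbf q$ only through parents with credible edges to $D_B$. Moreover, $\mathrm{EU}^\sigma[B\mid \mathrm{Do}(d),\mathbf q]-v_B(d,\mathbf q)$ is constant in $d$.*

*(c) Let $\beta_B(\mathbf q)$ be uniform on the maximizers of $v_B(\cdot,\mathbf q)$. If a WD strategy uses only such maximizers at $\mathbf q$, it equals $\beta_B$ there.*

**Proof:** (a) Suppose that a live decision $D_Z$ in the tree is not a terminal source. Follow $\hat Z\to D_Z$ by the path in the tree from $D_Z$ to $U$. Each non-collider on this path has a child in the tree and is not a terminal source, so it is inner. From each collider, following children in the tree leads away from $U$, and hence ends in $\mathrm{Pa}(B)$. The path is active, contrary to autonomy.

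(b) By continuity it suffices to consider completely mixed profiles. Let $\hat Z$ be a coin that selects between two strategies of a live agent $Z$. By d-separation, the conditional expectation does not depend on the coin. We may therefore change the strategies one at a time without changing $v_B$. The second statement follows from d-separation, as in Lemma 4. The third holds because the remaining utilities do not descend from $D_B$ in $H$.

(c) By (b) and Lemma 4, the maximizers are tied under every profile in $\mathrm{WD}_k$ for large $k$. The second condition of Definition 2 gives them equal probabilities. ∎

**Theorem 11:** *If $D_A$ is motivated in a perfect WD equilibrium, there is a credible path from $D_A$ to $\mathbf U_A$. If it is motivated in any WD equilibrium, there is an enforceable path.*

**Proof:** In a perfect WD equilibrium, each autonomous $B$ maximizes $v_B$ at every $\mathbf q$, and so plays $\beta_B$. The profile then uses only credible edges, and $D_A$ can affect $\mathbf U_A$ only along a credible path.

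Now let $\sigma$ be any WD equilibrium. Let $T$ consist of $D_A$ and all decisions reachable from it in $H$ by directed paths containing only decisions. Take an assignment $y$ to the chance and decision nodes that has positive probability under $\sigma$ and $\mathrm{Do}(d)$. Reassign the decisions in $T$, in topological order, to actions to which $\sigma$ gives positive probability. The resulting assignment $y'$ has positive probability under $\sigma$, because CPDs are positive and no decision outside $T$ has an $H$-parent in $T$.

By Lemma 10(c), each autonomous $B$ outside $T$ agrees with $\beta_B$ at $y'$. Its $H$-parents have the same values in $y$, so it agrees with $\beta_B$ at $y$ too. Replacing all these strategies by $\beta_B$ thus leaves the distribution under each $\mathrm{Do}(d)$ unchanged.

So if $D_A$ is motivated, $H$ has a directed path from $D_A$ to $\mathbf U_A$ whose non-credible edges all enter $T$. Take the last node of this path in $T$, and replace the part leading to it by a path of decisions. The result is enforceable. ∎

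We now prove the converse. The difficulty is that the game must do two things at once. It must contain enough dependencies to make the agents' reactions WD, yet in equilibrium those dependencies must not give anyone a reason to deviate. Different trees may overlap, and an agent may observe nodes that leak information about them. We separate the trees by encoding each in parities of many bits, about which the leaks reveal nothing.

**Theorem 12:** *Let $G$ have $n$ nodes. There are a parameterization, with $O(n^3)$ bits per chance or decision node, and a perfect WD equilibrium in which every decision with a credible path to its agent's utilities is motivated. The same holds with "WD equilibrium" and "enforceable" in place of "perfect WD equilibrium" and "credible".*

**Proof:** Call a dependent agent $A$ a *target* if it has a path of the kind under consideration, and fix one such path $\rho_A$. Write $V^-$ for the predecessor of $V$ on this path.

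*The trees.* We use the observation trees fixed earlier. For an autonomous agent, let the action tree be a directed path. For a dependent agent $A$, apply Lemma 5(a) to a dummy that is d-connected to $\mathbf U_A^+$, and add $D_A$ by Lemma 5(b).

A *relay* is a pair $(A,B)$ such that $A$ is a target, $B$ is autonomous, and $\rho_A$ contains a credible edge $X\to D_B$. For each relay, Lemma 5 gives two trees for $B$ ending in $\mathbf U_B^+$. The first has terminals $X,Y_1,\dots,Y_m,D_B$. The second has terminals $Y_1,\dots,Y_m,D_B$, and is a directed path if $m=0$. Altogether we have $O(n^2)$ trees, which we index by $g$.

*The game.* Each chance and decision node carries the same list of $N$ bits, with values $\pm1$:

- a tag bit $t$;
- a signal bit $c^A$ for each target $A$;
- a mask bit $a^{AB}$ for each relay $(A,B)$;
- a block of $2(n+1)$ bits for each tree $g$.

If $z_1,\dots,z_{2n+2}$ is block $g$, and $b_1,\dots,b_{N-1}$ are all the bits other than $t$, put

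$$\psi_g=\tfrac12\,(z_1\cdots z_{n+1}-z_{n+2}\cdots z_{2n+2}),\qquad \varphi=\tfrac t3\Big(2+\sum_i2^{-i}b_i\Big).$$

The function $\psi_g$ vanishes when its block is all $+1$. Under the uniform distribution, it is orthogonal to every polynomial of degree at most $n$ in that block. The function $\varphi$ is injective, nowhere zero and odd in $t$, and it has degree one in each block.

Inner nodes of tree $g$ receive the feature $\psi_g$. Non-dummy terminals of observation and action trees receive $\varphi$. In the trees of a relay $(A,B)$, each $Y_i$ receives $a^{AB}$ and $X$ receives $c^A$. The node $D_B$ receives $c^Aa^{AB}$ in the first tree and $a^{AB}$ in the second. Write $m_{g,V}$, $u_g$ and $F_g$ for the resulting functions. For chance nodes $V$ and utility nodes $U$, define

$$P(V\mid\text{parents})=2^{-N}\Big(1+\alpha\sum_{A:\,V\in\rho_A}c^A(V)\,c^A(V^-)+\sum_{g:\,V\text{ a non-source of }g}\theta_g\,m_{g,V}\Big),$$

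$$U=\alpha\sum_{A:\,\rho_A\text{ ends at }U}c^A(U^-)+\sum_{g\text{ ending at }U}\lambda_g\,u_g .$$

The coefficients $\alpha,\theta_g,\lambda_g$ will be positive, with $n\alpha+\sum_g\theta_g<1$. The CPDs are then normalized and strictly positive. Setting $\theta_g=\frac12$, $\lambda_g=1$ and all other coefficients to zero gives the pure model of $g$, so Lemma 7 applies to this affine family.

*The profile.* In $\sigma^*$, agents that are not live play uniformly. A live agent $B$ copies $c^A$ from its predecessor on $\rho_A$ whenever $D_B$ is an interior node of $\rho_A$. For each relay $(A,B)$, it sets $a^{AB}=\prod_i a^{AB}(Y_i)$. It sets all its other bits to $+1$. Then $\sigma^*\in\Sigma_H$, and so is

$$\sigma^\varepsilon=(1-\varepsilon)\sigma^*+\varepsilon\cdot\text{uniform},\qquad 0<\varepsilon<1,$$

where the mixing is done separately at each decision. Expectations in the next two claims are taken under $\sigma^\varepsilon$.

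*Claim 1. If $g$ is a tree for $B$, then $E[u_g\mid \mathrm{Do}(d),\mathbf q]=F_g(d,\mathbf q)\,w_g(\mathbf q)$. Here $w_g=0$ if some decision has a parent in $g$, and $w_g>0$ otherwise.*

Expand the joint distribution under $\mathrm{Do}(d)$. A term chooses one summand at each chance node, and either the $\sigma^*$ part or the uniform part at each decision other than $D_B$. Multiply by $u_g$ and sum over the values of the nodes outside $\mathbf O_B$.

Suppose a term lacks some $m_{g,V}$. By $(*)$, there is an inner node $W$ such that $\psi_g(W)$ occurs in it exactly once. If $W$ is a live decision whose $\sigma^*$ part was chosen, the term vanishes, because that part sets block $g$ to all $+1$. Otherwise, block $g$ of $W$ enters the other factors only through $\varphi(W)$, at most once for each node. These factors have total degree at most $n$ in the block, so the sum over the block vanishes.

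Only terms containing every $m_{g,V}$ remain. There are none if a decision has a parent in $g$, since no strategy in $\sigma^\varepsilon$ supplies such a factor. Otherwise the remaining terms add up to

$$\theta_g^{\,k}\,F_g(d,\mathbf q)\;E'\Big[\mathbf 1\{\mathrm{Pa}(B)=\mathbf q\}\prod_{W\text{ inner}}\psi_g(W)^2\Big].$$

Here $E'$ refers to the network in which $D_B=d$ and the $k$ non-source chance nodes of $g$ have been made uniform and parentless. The expectation is positive, by full support. It is constant in $d$, because every inner node is either one of these $k$ nodes or an inner source, and so does not descend from $D_B$ in that network. Dividing by $P^{\sigma^\varepsilon}(\mathbf q)$ proves the claim.

*Claim 2. Let $\rho_A$ end at $U$, and have $r$ chance nodes and $s$ decisions in its interior. For every action $d$ and observation $\mathbf q$ of $A$,*

$$E[c^A(U^-)\mid \mathrm{Do}(d),\mathbf q]=\alpha^r(1-\varepsilon)^s\,c^A(d)+(\text{a term constant in }d).$$

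We work backward along $\rho_A$, conditioning each interior node $V$ on its predecessors in a topological order of $G$. These include $\mathbf O_A$. If $V$ is a decision, the conditional mean of $c^A(V)$ is $(1-\varepsilon)c^A(V^-)$. If $V$ is a chance node, orthogonality gives the mean $\alpha c^A(V^-)$, with one possible addition. When $V$ is the terminal $X$ of the first tree $g$ of a relay $(A,B)$, and has a parent $W$ in $g$, we must add $\theta_g\psi_g(W)$.

It remains to show that $E[\psi_g(W)\mid\mathrm{Do}(d),\mathbf q]$ is constant in $d$. The active path in $g$ begins $X\leftarrow W\leftarrow\cdots$ and continues in this direction until it reaches an inner source. The nodes after $X$ on this stretch are inner, and each has at most one parent in $g$. None is $D_A$, by Lemma 10(a).

If a node on the stretch does not descend from $D_A$, the expectation of its $\psi_g$ is unaffected by $d$. If it does, the conditional mean of its $\psi_g$ is a constant multiple of the $\psi_g$ of its parent in $g$, or zero if it is the source. Moving along the stretch proves the claim.

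*Best replies.* Let $B$ be dependent. By Claim 1, its observation trees contribute terms constant in $d$. Its action tree contributes zero, because a decision in that tree has a dummy parent. So if $B$ is not a target, it is indifferent among all actions. If it is a target, Claim 2 shows that its best actions are exactly those with $c^B=+1$. In both cases $\sigma^*_B$ is a best reply to every $\sigma^\varepsilon$.

Let $B$ be autonomous, with action tree $g$. Up to a term constant in $d$, its expected utility is

$$\lambda_gw_g\,\varphi(d)+\sum_{\text{relays }(A,B)}a^{AB}(d)\prod_ia^{AB}(Y_i)\,\Big(\lambda_{g'}w_{g'}\,c^A(d)\,c^A(X)+\lambda_{g''}w_{g''}\Big),$$

where $g'$ and $g''$ are the two trees of the relay. All the $w$'s here are positive by Lemma 10(a). They are independent of $\varepsilon$ by Lemma 10(b), applied to each tree's utility separately.

Each summand is maximized exactly when $a^{AB}(d)=\prod_ia^{AB}(Y_i)$ and $c^A(d)=c^A(X)$, and different relays involve different bits. If $\lambda_g$ is small enough, the unique best action satisfies these equations and, subject to them, maximizes $\varphi$. It therefore sets every other bit to $+1$.

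These strict preferences hold for all autonomous agents on a nonempty open set of coefficients. Choose a point of this set at which the polynomial of Lemma 7 is nonzero. Then $\sigma^*$ and every $\sigma^\varepsilon$ are WD.

If the paths $\rho_A$ are credible, every autonomous agent on them belongs to the corresponding relay, so its best action is the one that $\sigma^*$ prescribes. Thus $\sigma^*$ is a perfect WD equilibrium.

If the paths are only enforceable, an autonomous agent may also copy $c^A$ along a non-credible edge, although it prefers $c^A=+1$. Such an edge lies in the initial run of decisions on $\rho_A$, where $c^A=+1$ with probability one under $\sigma^*$. Hence $\sigma^*$ is optimal at every observation of positive probability, and is a WD equilibrium.

In both cases, each autonomous agent has a unique best action. Each target is motivated as well, by Claim 2 with $\varepsilon\to0$. ∎

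**Corollary 13:** *Suppose each agent has one utility node. Then a decision is motivated with respect to WD for some parameterization if and only if it is motivated in a perfect WD equilibrium for some parameterization.*

**Proof:** For every live $A$ we have $\mathbf U_A^+=\mathbf U_A$, so all edges of $H$ are credible. Apply Theorems 8 and 12. ∎

Unlike Theorem 8, Theorem 12 cannot hold for every choice of domains. Consider the noisy commitment game of Bagwell (1995), with edges $D_A\to X\to D_B$ and utilities $U_A(D_B)$ and $U_B(D_A,D_B)$. Alice has a credible path.

Suppose she has only two actions and is motivated in a perfect WD equilibrium. Then she plays one action $a$ with certainty. Under small trembles, and for every value of $X$, Bob's best actions are those that maximize $U_B(a,\cdot)$ and, among these, do best against her other action. These actions have identical payoffs against both of hers, so he randomizes uniformly over them. He therefore ignores $X$, and Alice is not motivated after all.

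## Motivation with Respect to Rationalizable Strategies

A strategy is *rationalizable* if it survives the iterated deletion of strategies that are never best replies (Bernheim 1984; Pearce 1984). If arbitrary parameter values are allowed, motivation under this concept is easy to characterize. Give all other agents constant utilities. They may then do anything, and any directed path from $D_A$ to $\mathbf U_A$ can motivate $A$.

The substantive question is whether the agent is motivated on a set of parameter values of positive measure. For WD strategies, Theorem 8 answers it in polynomial time. We show that no such answer exists for rationalizability, for Nash equilibrium, or for either kind of WD equilibrium, unless P = NP.

**Theorem 14:** *Let $\mathcal S$ be a solution concept that includes all perfect WD equilibria and uses only mixtures of rationalizable strategies. Given a MAID graph and a decision $D_0$, it is NP-hard to distinguish between the following cases.*

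1. *With binary domains, $D_0$ is motivated with respect to $\mathcal S$ on a nonempty open set of parameter values.*
2. *For every choice of domains, $D_0$ is motivated with respect to $\mathcal S$ only on a set of measure zero.*

**Proof:** We reduce from satisfiability. Give each literal occurrence its own variable, which appears positively in its clause. Add a clause $\neg v\vee\neg v'$ for each pair of complementary occurrences. This preserves satisfiability. Now each clause is wholly positive or wholly negative, and each variable lies in exactly one positive clause. Number the clauses $1,\dots,k$.

The graph contains a chain $D_0\to P_1\to D_1\to\cdots\to P_k\to D_k\to U_0$, where $U_0$ is the utility of $D_0$. Each $P_j$ is a chance node with an additional chance parent $C_j$.

For each variable $v$ there is a path $B_v\to X_v\to Y_v$, where $X_v$ is a chance node and $B_v$ and $Y_v$ are decisions. We add $C_j\to X_v$ whenever $j$ is a negative clause containing $v$. The utility of $Y_v$ has parents $X_v$ and $Y_v$. The utility of $B_v$ has the single parent $Y_v$.

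Each $D_j$ with $j\ge1$ has two utility nodes. One has the single parent $P_j$. The other, $U_j$, has parent $D_j$ and, for each variable $v$ of the clause, parent $B_v$ if the clause is positive or $Y_v$ if it is negative. This graph is its own core. By Theorem 8, all strategies are WD outside the zero set of a nonzero polynomial.

Suppose first that the formula is unsatisfiable, and fix any domains. For almost all parameter values, each $Y_v$ has a unique best action at every value of $X_v$. Call $v$ true if the resulting strategy is constant. Against a fixed non-constant strategy of $Y_v$, the payoff difference between two actions of $B_v$ is a nonzero polynomial in the parameters. So, almost everywhere, $B_v$ has a unique rationalizable action whenever $v$ is false.

Some clause $j$ is violated by this assignment. All parents of $U_j$ other than $D_j$ are then constant under rationalizable play. Almost everywhere, $D_j$ therefore has a single rationalizable action, the same for all values of $P_j$. The only directed path from $D_0$ to $U_0$ passes through $D_j$, so $D_0$ is not motivated. This is case 2.

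Now suppose that there is a satisfying assignment, and choose a variable $v_j$ that satisfies each clause $j$. Use domains $\{\pm1\}$, and start from the following parameter values. The $C_j$ are uniform, and

$$E[P_j\mid\text{parents}]=\frac{C_j}{2},\qquad E[X_v\mid\text{parents}]=\frac1{k+1}\sum_{C_j\to X_v}C_j .$$

The utility of $Y_v$ is $Y_v$ if $v$ is true and $X_vY_v$ if $v$ is false. We set $U_j=D_jB_{v_j}$ for a positive clause and $U_j=D_jY_{v_j}$ for a negative one. All other utilities are zero.

At this point, $Y_v$ strictly prefers to play $+1$ if $v$ is true, and to copy $X_v$ if $v$ is false. Suppose the $Y_v$ do so, with uniform trembles of weight $\varepsilon\le\frac12$. Then the following hold, whatever the other agents do.

- For a negative clause, $D_j$ strictly prefers to copy $P_j$, since $E[Y_{v_j}\mid P_j]=(1-\varepsilon)P_j/(2k+2)$.
- For a positive clause, $D_j$ strictly prefers $+1$ when $B_{v_j}$ plays $+1$ with probability $\frac34$, and strictly prefers $-1$ when that probability is $\frac14$.

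By compactness, all these strict preferences hold throughout a neighborhood of our parameter values. Remove from this neighborhood the points where some strategy is not WD, where a false $B_v$ is indifferent against the copying strategy of $Y_v$, or where $D_0$ is indifferent when every $D_j$ copies $P_j$. These points lie in finitely many zero sets of nonzero polynomials, so a nonempty open set remains.

At a point of this set, let the $Y_v$ play as above, let each $D_j$ copy $P_j$, and let $D_0$ and the false $B_v$ play their best actions. Give all these decisions uniform trembles of weight $\varepsilon$. This only rescales the payoff differences of $D_0$ and of the false $B_v$ by positive factors.

Each true $B_v$ is indifferent, because $Y_v$ ignores $X_v$. Let the true $B_v$ play uniformly, with one exception for each positive clause $j$. There, $B_{v_j}$ plays $+1$ with a probability in $[\frac14,\frac34]$ that makes $D_j$ indifferent. Such a probability exists by continuity. It works for both values of $P_j$, since the $B_v$ are independent of $P_j$. The choices do not interfere, since the positive clauses are disjoint.

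A subsequential limit of these profiles as $\varepsilon\to0$ is a best reply to each of them. It is a perfect WD equilibrium in which $D_0$ is motivated, so case 1 holds. ∎

## Conclusion

For MAIDs with one decision per agent and positive chance probabilities, we have determined which decisions can be motivated by WD strategies, by WD equilibria, and by perfect WD equilibria. Each class is recognizable in polynomial time. Table 1 shows that the three classes are distinct, and that even the largest is smaller than the class of effective decisions. A modeler who finds one of the four patterns in a graph can now check whether it is capable of explaining equilibrium behavior.

Several questions remain. In the equilibria of Theorem 12, dependent agents pass on signals while indifferent about doing so, as the definition of WD permits. We do not know the criterion if every reaction must be strictly optimal. Nor have we determined the smallest domains for which that theorem holds. Finally, deterministic chance nodes can carry threats just as directly observed decisions do, so the criterion for unrefined WD equilibria would have to change if they were allowed.

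## References

Antos, D., and Pfeffer, A. 2008. Identifying reasoning patterns in games. In *Uncertainty in Artificial Intelligence*. arXiv:1206.3235.

Bagwell, K. 1995. Commitment and observability in games. *Games and Economic Behavior* 8:271–280.

Bernheim, B. D. 1984. Rationalizable strategic behavior. *Econometrica* 52:1007–1028.

Everitt, T.; Carey, R.; Langlois, E.; Ortega, P. A.; and Legg, S. 2021. Agent incentives: A causal perspective. In *AAAI Conference on Artificial Intelligence*. arXiv:2102.01685.

Koller, D., and Milch, B. 2003. Multi-agent influence diagrams for representing and solving games. *Games and Economic Behavior* 45:181–221.

Lauritzen, S. L., and Nilsson, D. 2001. Representing and solving decision problems with limited information. *Management Science* 47:1235–1251.

Meek, C. 1995. Strong completeness and faithfulness in Bayesian networks. In *Uncertainty in Artificial Intelligence*.

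Milch, B., and Koller, D. 2008. Ignorable information in multi-agent scenarios. Technical Report MIT-CSAIL-TR-2008-029, MIT.

Pearce, D. G. 1984. Rationalizable strategic behavior and the problem of perfection. *Econometrica* 52:1029–1050.

Pearl, J. 1988. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Pfeffer, A., and Gal, Y. 2007. On the reasoning patterns of agents in games. In *AAAI Conference on Artificial Intelligence*.

Selten, R. 1975. Reexamination of the perfectness concept for equilibrium points in extensive games. *International Journal of Game Theory* 4:25–55.

van Merwijk, C.; Carey, R.; and Everitt, T. 2022. A complete criterion for value of information in soluble influence diagrams. In *AAAI Conference on Artificial Intelligence*. arXiv:2202.11629.
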